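# Sharp Step-Size Limits for Mean Convergence of Sequential Partial Update LMS with Slowly Varying Cyclo-Stationary Inputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study mean convergence of the sequential partial update LMS algorithm under the independence assumption. The input is cyclo-stationary, with correlation matrices that have eigenvalues in $[1/\kappa,1]$ and change by at most $\theta/\kappa$ per sample. For even/odd updates, the condition of Godavarti and Hero guarantees convergence for step sizes $\mu<(1-\theta)/\kappa$. We show that $\mu\le16/11$ suffices whenever $\theta\le1$. We then consider all periodic orders that update every set of coefficients equally often, with $\theta$ below a constant depending on the order. In the worst case over filter lengths, partitions and inputs, the step-size limit is bounded below independently of $\kappa$ exactly when the order is a cyclic shift of its reversal. Otherwise it is $\min\{1,(\theta\kappa)^{-1/(3q-1)}\}$ up to order-dependent constants, where $q$ is an odd integer determined by the order. The usual cyclic order on three or more sets has $q=1$. The divergent examples are scalar Gaussian inputs to a tapped delay line.

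## 1. INTRODUCTION

The sequential partial update LMS algorithm (S-LMS) saves computation by adapting one of $P$ sets of coefficients at a time, in a fixed order [1]. Under the independence assumption, Godavarti and Hero [2] proved that for stationary inputs it converges in the mean whenever LMS does, whatever the order.

For cyclo-stationary inputs they treated even/odd updates, assuming that consecutive correlation matrices are close. Normalize the input so that

$$\eta I\le R_k\le I,\qquad \|R_{k+1}-R_k\|\le\theta\eta,\qquad \eta=1/\kappa. \tag{1}$$

On this class their condition guarantees convergence for $\mu<(1-\theta)/\kappa$, whereas LMS converges for all $\mu<2$ [2, 4]. They left open whether the condition can be relaxed. Their later paper [3] discusses instability for cyclo-stationary inputs and proposes random selection as a remedy. We know of no result that determines the true dependence on $\kappa$.

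We determine it here. For even/odd updates the factor $1/\kappa$ is unnecessary (Theorem 1). This does not carry over to all orders, even though the stationary theorem does. For a periodic order that uses all sets equally often, and for $\theta$ below an order-dependent constant, the worst-case step-size limit is

$$\mu^*\asymp\begin{cases}1&\text{if the order is a cyclic shift of its reversal,}\\ \min\{1,(\theta\kappa)^{-1/(3q-1)}\}&\text{otherwise.}\end{cases} \tag{2}$$

The worst case is over filter lengths, partitions and inputs satisfying (1), and the implied constants depend only on the order. Thus, at a fixed small step size, the order $123321$ tolerates a drift of order $1/\kappa$ per sample, while $123$ tolerates only order $1/\kappa^2$. By contrast, for a fixed quadratic, symmetric sweeps do not remove the worst-case slowness of cyclic coordinate descent [5].

The proofs draw on several established ideas: freezing a slowly varying system [6], conjugating a splitting method to a symmetric one [7], the Ritt resolvent estimate [8], and elimination in free Lie algebras [9]. The divergence mechanism is a non-Hermitian geometric phase in the sense of Garrison and Wright [10].

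Section 2 describes the algorithm and defines $q$. Section 3 treats even/odd updates. Sections 4 and 5 prove the two halves of (2). Section 6 gives examples and Section 7 concludes.

## 2. ALGORITHM DESCRIPTION

Let $X_k=[x_k,\dots,x_{k-N+1}]^T$, and let $R_k=E[X_kX_k^H]$ be periodic in $k$. Partition the taps into sets $S_1,\dots,S_P$ of equal size, and let $I_i$ be the coordinate projection on $S_i$. An *order* is a word $w=w_0\cdots w_{\ell-1}$, repeated periodically, in which each of $1,\dots,P$ occurs $m=\ell/P$ times. At time $k$, S-LMS applies the LMS correction to the taps in $S_{w_k}$.

Under the signal model and independence assumption of [2], the mean coefficient error obeys

$$v_{k+1}=(I-\mu I_{w_k}R_k)v_k. \tag{3}$$

All our results concern (3), which is exact for independent regressors and is the customary model for a delay line. S-LMS *converges* if every solution tends to zero, and *diverges* if some solution grows exponentially. The limit $\mu^*$ is the largest number in $[0,2]$ such that every smaller positive step size gives convergence for all $N$, all partitions and all inputs satisfying (1).

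Call $w$ *reversible* if its reversal is one of its cyclic shifts. To measure irreversibility, let $\mathcal T$ be the algebra of real formal series in noncommuting variables $\xi_1,\dots,\xi_P$. Let $p^*$ denote $p$ with every monomial reversed. The *skew part* of $p$ is $(p-p^*)/2$. Put

$$\sigma=\xi_1+\dots+\xi_P,\qquad f=f_w=(1-\xi_{w_{\ell-1}})\cdots(1-\xi_{w_0}).$$

Define $q=q(w)$ as the supremum of those $j$ for which some $h\in\mathcal T$ with constant term 1 makes the skew part of $hfh^{-1}$ vanish through degree $j$. Clearly $q\ge1$.

For Hermitian $A$, define a linear map on series by $[1]_A=0$ and

$$[\xi_{i_1}\cdots\xi_{i_j}]_A=I_{i_1}AI_{i_2}\cdots AI_{i_j}.$$

Then $[p^*]_A=[p]_A^H$ and $p(I_1A,\dots,I_PA)=p(0)I+[p]_AA$. One cycle of (3) with $\mu R_k=A$ therefore has matrix

$$G(A)=I-B(A)A,\qquad B(A)=-[f]_A=mI+O(\|A\|).$$

Conjugation by $I+[h]_AA$ turns $G(A)$ into $I-\tilde B(A)A$, where

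$$\tilde B(A)=-[hfh^{-1}]_A=(I+[h]_AA)\,B(A)\,(I+A[h]_A)^{-1}. \tag{4}$$

We use (4) only when $h$ is a polynomial or the square root of one. All the series then converge for small $\|A\|$, with bounds independent of $N$.

## 3. ANALYSIS: EVEN/ODD UPDATES

**Theorem 1.** *Let $P=2$, $w=12$ and $\beta\ge1/2$, and put $c_\beta=\sqrt{4\beta^3/(4\beta-1)}$. For any partition, S-LMS converges if, for all $k$,*

$$0<\mu\lambda_{\max}(R_k)\le2-\frac1{1+\beta},\qquad c_\beta\|R_{k+1}-R_k\|<\lambda_{\min}(R_k).$$

*In particular, under (1) with $\theta\le1$ it converges for $0<\mu\le16/11$.*

*Proof.* Write $|u|_A^2=u^HAu$ and define

$$\Psi(v;A,J)=|v|^2+\beta|v|_A^2-|Jv|_A^2.$$

Consider one step, with $A=\mu R_k$, $J=I_{w_k}$ and $J'=I-J$. Put $a=Jv$, $b=J'v$, $d=-JAv$ and $v'=v+d$, so that $J'v'=b$. Since $2\operatorname{Re}a^HAv=|v|_A^2+|a|_A^2-|b|_A^2$, we have

$$|v'|^2-|b|_A^2=|v|^2-|a|_A^2-|v|_A^2+|d|^2.$$

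Also $|v'|_A^2-|v|_A^2=-2|d|^2+|d|_A^2\le-|d|^2/(1+\beta)$. Together these give

$$\Psi(v';A,J')\le\Psi(v;A,J)-|v'|_A^2.$$

Replacing $A$ by $\mu R_{k+1}$ changes the left side by $\mu\operatorname{tr}[(R_{k+1}-R_k)(\beta v'v'^H-bb^H)]$. If $|v'|=1$ and $t=|b|^2$, the squared trace norm of $\beta v'v'^H-bb^H$ is

$$(\beta-t)^2+4\beta t(1-t)\le c_\beta^2.$$

Hence $\Psi_k=\Psi(v_k;\mu R_k,I_{w_k})$ satisfies $\Psi_{k+1}\le\Psi_k-c|v_{k+1}|^2$ for some $c>0$.

It remains to show $\Psi\ge0$. The step-size bound and the Cauchy–Schwarz inequality give

$$\frac{1+\beta}{1+2\beta}|a|_A^2\le|a|^2,\qquad \frac{\beta}{1+2\beta}|a|_A^2\le\beta|v|_A^2+\tfrac12|b|_A^2\le\beta|v|_A^2+|b|^2.$$

Adding these proves $\Psi\ge0$, so $\sum_k|v_k|^2<\infty$. For the last assertion take $\beta=5/6$, for which $c_\beta<1$. ∎

Taking $\beta$ large shows that every $\mu<2$ is admissible under (1) once $\theta$ is below a constant depending only on $\mu$.

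## 4. ANALYSIS: CONVERGENCE FOR GENERAL ORDERS

We need one algebraic lemma and two stability lemmas. Put $\delta_j=\xi_j-\xi_P$ for $j<P$. Every polynomial can be written uniquely in $\sigma$ and the $\delta_j$. Its *component* of type $(j_1,\dots,j_r)$ is the commutative polynomial obtained by keeping the monomials

$$\sigma^{a_0}\delta_{j_1}\sigma^{a_1}\cdots\delta_{j_r}\sigma^{a_r}$$

and replacing each by $t_0^{a_0}\cdots t_r^{a_r}$.

**Lemma 1.** *If $w$ is reversible, then $hfh^{-1}$ has zero skew part for some square root $h$ of a polynomial with constant term 1. Otherwise $q<\ell$, and for some polynomial $h$ with constant term 1, the lowest homogeneous term $\psi$ of the skew part of $hfh^{-1}$ has even degree and satisfies*

$$\psi\notin\sigma\mathcal T+\mathcal T\sigma. \tag{5}$$

*Proof.* If $w$ is reversible, then $uf=f^*u$ for a product $u$ of factors of $f$. Reversing gives $u^*f=f^*u^*$. Hence $h=((u+u^*)/2)^{1/2}$ works.

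Suppose $q\ge\ell$. Substituting matrices and comparing traces degree by degree gives $\operatorname{tr}f=\operatorname{tr}f^*$. Take $1-\xi_i=\sum_{k:w_k=i}e_{k+1}e_k^T$, with indices modulo $\ell$. Then $\operatorname{tr}f\ge1$, while $\operatorname{tr}f^*$ counts the cyclic shifts of $w$ that equal its reversal. So $w$ is reversible.

Now let $q<\ell$. The automorphism $\xi_i\mapsto1-e^{-\xi_i}$ commutes with reversal and preserves lowest terms. We may therefore replace $f$ by $\prod_k e^{-\xi_{w_k}}$.

Let $\mathcal L$ consist of the series without constant term whose degree-$j$ parts satisfy $p_j^*=(-1)^{j-1}p_j$ and are unchanged when a common scalar is added to all the $\xi_i$. This space is closed under commutators, including commutators with $\sigma$. By the Baker–Campbell–Hausdorff formula, $\log f\in-m\sigma+\mathcal L$. Conjugation by $e^p$ with $p\in\mathcal L$ preserves this property.

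The lowest skew term $\psi$ of such a conjugate of $f$ is also that of its logarithm. It therefore has even degree and lies in $\mathcal L$. In particular, its components are invariant under a common shift of $t_0,\dots,t_r$, and the component with $r=0$ is zero.

If (5) fails, every component vanishes on $t_0=t_r=0$, and hence on $t_0=t_r$. Dividing by $t_0-t_r$ gives $\psi=\sigma p-p\sigma$ with $p$ shift invariant. Since $\psi^*=-\psi$, we may replace $p$ by $(p+p^*)/2\in\mathcal L$. Conjugation by $e^{-p/m}$ then removes $\psi$ and leaves lower degrees unchanged.

Because $q$ is finite, this process stops at a term satisfying (5). Truncating the accumulated conjugator gives $h$. ∎

In the next two lemmas, $C$ denotes absolute constants.

**Lemma 2.** *If $0\le A\le I/2$, $\|Z\|\le1/2$ and $G=I-(I+Z)A$, then $\|G^j\|\le C$ and $\|G^j(I-G)\|\le C/j$ for all $j\ge1$.*

*Proof.* Let $\Sigma=\{0<|\zeta|<1,\ |\arg\zeta|<\pi/4\}$. For nonzero $\zeta\notin\Sigma$ we have $\|A(\zeta-A)^{-1}\|\le\sqrt2$ and $\|(\zeta-A)^{-1}\|\le2/|\zeta|$. A Neumann series gives

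$$\|(\zeta-(I+Z)A)^{-1}\|\le7/|\zeta|.$$

Apply Cauchy's formula to $(1-\zeta)^j$ and $\zeta(1-\zeta)^j$ on the boundary of $\Sigma\cup\{|\zeta|<1/j\}$. Both bounds follow from $|1-\zeta|\le1-|\zeta|/5$ on $\partial\Sigma$. ∎

**Lemma 3.** *There is an absolute $c>0$ with the following property. Let $0<aI\le A_n\le I/2$ and $\|Y_n\|\le1$, and let $A_n$ and $Y_nA_n$ change by at most $d$ in norm per step. If*

$$0\le s\le c,\qquad d\le ca,\qquad\|E_n\|\le ca,\qquad s^3d\le ca^2,$$

*then all solutions of $u_{n+1}=(I-(I+sY_n)A_n+E_n)u_n$ tend to zero.*

*Proof.* Let $T=\max\{1,\lceil Ks^2/a\rceil\}$, where $K$ is a large constant chosen before $c$. For small $c$,

$$Ks^2\le aT\le1,\qquad dT^2\le1,\qquad sdT^2\le2Kc\,aT. \tag{6}$$

Consider any window of $T$ steps, indexed from 0. For complex $|z|\le1/2$, let $\Phi(z)$ be the product of the factors $I-(I+zY_n)A_n$, and let $G_z$ be the factor with $n=0$. Every factor is within $2dT$ of $G_z$. By Lemma 2 and the discrete Gronwall inequality, all partial products are bounded and

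$$\|\Phi(z)-(G_z)^T\|\le CdT^2, \tag{7}$$

where $(G_z)^T$ is the $T$th power.

Fix a unit vector $u$ and put $\varepsilon^2=1-|\Phi(0)u|^2$. Then $\varepsilon^2\ge1-(1-a)^{2T}\ge aT/2$. Since $0\le I-\Phi(0)^H\Phi(0)\le I$, this matrix maps $u$ to a vector of length at most $\varepsilon$. By (7),

$$|u-(I-A_0)^{2T}u|\le\varepsilon+CdT^2.$$

Split $u=u_++u_-$ according to the eigenvalues of $A_0$ above and below $1/T$. The last inequality gives $|u_+|+T|A_0u_-|\le C(\varepsilon+dT^2)$. By Lemma 2, $(G_z)^T$ moves $u_+$ by at most $C|u_+|$ and $u_-$ by at most $CT|A_0u_-|$. Using (7) again,

$$|\Phi(z)u-u|\le C(\varepsilon+dT^2)\qquad(|z|\le1/2).$$

The Schwarz lemma now gives $|\Phi(s)u-\Phi(0)u|\le Cs(\varepsilon+dT^2)$. Consequently

$$|\Phi(s)u|\le1-\frac{\varepsilon^2}4+C^2s^2+CsdT^2\le1-aT\Big(\frac18-\frac{C^2}K-2CKc\Big).$$

The terms $E_n$ add at most $Cc\,aT$. For large $K$ and small $c$, every window contracts by the factor $1-aT/16$. ∎

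**Theorem 2.** *For every order $w$ there is $c_w>0$ such that S-LMS converges, for every $N$, every partition and every input satisfying (1), provided that $\theta\le c_w$, $0<\mu\le c_w$ and, if $w$ is irreversible,*

$$\theta\kappa\mu^{3q-1}\le c_w.$$

*Proof.* Constants in this proof depend only on $w$. If $w$ is reversible, take $h$ from Lemma 1. Otherwise take a polynomial $h$ attaining $q$.

Let $A=\mu R_{n\ell}$ and let $W$ be the Hermitian part of $\tilde B(A)$. The $n$th cycle has matrix $G(A)+O(\mu\theta\eta)$. Put

$$u_n=W^{-1/2}(I+[h]_AA)v_{n\ell}.$$

This change of variables and its inverse are bounded and Lipschitz in $A$. By (4),

$$u_{n+1}=\big(I-(I+Z_n)A_n+O(\mu\theta\eta)\big)u_n,$$

where $A_n=W^{1/2}AW^{1/2}$ and $Z_n=W^{-1/2}(\tilde B-W)W^{-1/2}$.

If $w$ is reversible, then $Z_n=0$ and we take $s=0$. Otherwise $Z_n$ is a convergent series whose terms have degree at least $q$ in $A$. Hence $\|Z_n\|\le s:=C\mu^q$ and $\|Z_{n+1}-Z_n\|=O(s\theta\eta)$.

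Apply Lemma 3 with $a=\mu\eta/2$ and $d=O(\mu\theta\eta)$. Its hypotheses hold because $d/a=O(\theta)$ and, in the irreversible case, $s^3d/a^2=O(\theta\kappa\mu^{3q-1})$. ∎

## 5. ANALYSIS: DIVERGENCE FOR IRREVERSIBLE ORDERS

The divergent input has three parts. Strong fixed tones make the effective gain slightly nonsymmetric. Weak frequency-modulated tones drag the error around a loop, along which this asymmetry amplifies it. White noise supplies the lower bound in (1).

Fix any polynomial $h$ with constant term 1 whose lowest skew term $\psi$ satisfies (5). Put $q'=\deg\psi-1\le q$. Let $N$ be even and let $\Pi$ reverse the taps. Call a real vector $u$ *even* if $\Pi u=u$ and *odd* if $\Pi u=-u$. Identify $u$ with the polynomial $\sum_a u_az^{a-1}$. A tone has correlation matrix $\Lambda(\varphi)=[\cos((a-a')\varphi)]_{a,a'}$, and $u^T\Lambda(\varphi)u=|u(e^{i\varphi})|^2$.

We treat two cases.

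- **(i)** The order is any irreversible one, $N$ is a sufficiently large multiple of $2P$, and the partition is to be chosen.
- **(ii)** The order is $12\cdots P$ with $P\ge3$, $N\ge17P$ is even, and the partition is any one with $\Pi I_i\Pi=I_{P+1-i}$.

Case (ii) includes both the interleaved and the contiguous partition. In it we take $h=1$, so that

$$\psi=\tfrac12\sum_{i>j}(\xi_i\xi_j-\xi_j\xi_i).$$

This satisfies (5), because it survives the substitution $\xi_3=-\xi_1-\xi_2$, $\xi_4=\dots=\xi_P=0$, which annihilates $\sigma$.

**Lemma 4.** *There is a matrix $\bar R=\sum_{j=0}^r\rho_j\Lambda(\varphi_j)$, with $\rho_j>0$, distinct $\varphi_j\in(0,\pi)$ and $r$ independent of $N$, such that $u^T[\psi]_{\bar R}u'\ne0$ for some $u,u'\in\ker\bar R$. In case (i), for a suitable partition, both vectors are even. In case (ii), $r=0$, $u$ is even and $u'$ is odd.*

*Proof.* Write $\psi=\sum_{i,j}\xi_i\psi_{ij}\xi_j$. By (5) there are $\alpha,\alpha'\in\mathbb R^P$, each with zero sum, such that $\chi=\sum\alpha_i\alpha'_j\psi_{ij}\ne0$. Choose a component of $\chi$, of type $(j_1,\dots,j_r)$, and a positive point $(\rho_0,\dots,\rho_r)$ at which it is nonzero. Take $\varphi_0,\dots,\varphi_r,\pi$ rationally independent.

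Write $\bar R=\Gamma\Gamma^T$, where $\Gamma$ has columns $(\sqrt{\rho_j}\cos a\varphi_j)_a$ and $(\sqrt{\rho_j}\sin a\varphi_j)_a$. Suppose that

$$\Gamma^TI_iu=\alpha_ig,\qquad\Gamma^TI_iu'=\alpha_i'g'\qquad(1\le i\le P). \tag{8}$$

Then $u,u'\in\ker\bar R$ and

$$u^T[\psi]_{\bar R}u'=g^T\chi(\Gamma^TI_1\Gamma,\dots,\Gamma^TI_P\Gamma)\,g'. \tag{9}$$

In case (ii), $\chi$ is a nonzero constant and each $I_i\Gamma$ has rank 2. So (8) is solvable and (9) can be made nonzero. Since $\Pi[\psi]_{\bar R}\Pi=-[\psi]_{\bar R}$, the form must be nonzero on an even–odd pair.

In case (i), assign the taps independently, putting tap $a$ in $S_i$ with probability

$$\frac1P+2\varepsilon\sum_{k=1}^r\Big(\mathbf 1_{i=j_k}-\frac1P\Big)\cos\big((\varphi_k-\varphi_{k-1})a\big).$$

By the strong law of large numbers, almost surely $|S_i|/N\to1/P$ and $(2/N)\Gamma^TI_i\Gamma$ tends to the direct sum of two copies of a tridiagonal matrix $T_i$.

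Under $\xi_i\mapsto T_i$, the variable $\sigma$ becomes $\operatorname{diag}(\rho_j)$. The variable $\delta_i$ gets zero diagonal and $(k-1,k)$ entry $\varepsilon\sqrt{\rho_{k-1}\rho_k}\,\mathbf 1_{i=j_k}$. The $(0,r)$ entry of $\chi(T_1,\dots,T_P)$ is therefore a nonzero multiple of $\varepsilon^r$ plus $O(\varepsilon^{r+1})$. Fix a small $\varepsilon>0$. Since $\chi$ is homogeneous, the matrix in (9) is nonzero for large $N$.

Reassigning $o(N)$ taps does not change the limits. We do so to make the sizes equal, and to give each $S_i$ a run of $2(r+1)$ consecutive taps whose mirror image lies in $S_1$.

It remains to solve (8) with even vectors. If $(c_i)_i$ is orthogonal to $(\Gamma^TI_iu)_i$ for every even $u$, then $\sum_i I_i\Gamma c_i$ is odd. Thus $\Gamma c_i+\Pi\Gamma c_1$ vanishes on the $i$th run. Being a combination of $2(r+1)$ distinct exponentials, it vanishes identically, so all the $c_i$ are equal. Hence even vectors attain every tuple with zero sum. ∎

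**Lemma 5.** *In both cases there is a finite sum $F(t)=\sum_j\Lambda(\phi_j(t))$, with smooth 1-periodic frequencies, whose kernel lies in $\ker\bar R$ and has a smooth 1-periodic orthonormal basis $\hat U(t)$. This basis is one even vector in case (i), and one even and one odd vector in case (ii). The matrix*

$$\mathcal A=\int_0^1\hat U'(t)^T[\psi]_{\bar R}\,\hat U(t)\,dt$$

*is symmetric and has a positive eigenvalue.*

*Proof.* Let $\mathcal H$ be the $N/2$-dimensional space of real polynomials with $z^{N-2}p(1/z)=p(z)$. The even and odd vectors are $(1+z)p$ and $(1-z)p$, with $p\in\mathcal H$. Let $\mathcal H_0$ be the subspace vanishing at all the $e^{i\varphi_j}$.

Put $e_1(p)=(1+z)p$. Put $e_2=e_1$ in case (i), and $e_2(p)=(1-z)p$ in case (ii). Let $n_i=|e_i(p)|$. By Lemma 4, the bilinear form $b(p,\tilde p)=e_1(p)^T[\psi]_{\bar R}e_2(\tilde p)$ is nonzero on $\mathcal H_0$. We claim that the 1-form

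$$\Omega=b\big(p/n_1,\ d(p/n_2)\big)$$

on $\mathcal H_0\setminus\{0\}$ is not closed.

Let $\mathcal Z\subset\mathcal H_0$ be defined by $\Gamma^TI_i((1\pm z)p)=0$ for all $i$. It has dimension at least $N/2-4P(r+1)>0$, and $b$ vanishes if either argument lies in it.

If $b$ is not symmetric, choose $u,u'$ with $b(u,u')\ne b(u',u)$, and choose $0\ne p_0\in\mathcal Z$. The integral of $\Omega$ around $p_0+\varepsilon(u\cos t+u'\sin t)$ is

$$\pi\varepsilon^2\,\frac{b(u,u')-b(u',u)}{n_1(p_0)n_2(p_0)}+O(\varepsilon^3),$$

which is nonzero for small $\varepsilon$. This covers case (i), where $b$ is skew.

If $b$ is symmetric, we are in case (ii). Choose $u$ with $b(u,u)\ne0$. On $u+\mathcal Z$ we have $\Omega=b(u,u)\,n_1^{-1}d(n_2^{-1})$. If this were closed, $d(n_1^2)\wedge d(n_2^2)$ would vanish there. Its top-degree part would then force $n_1^2=cn_2^2$ on $\mathcal Z$ for some $c>0$.

The quadratic form $n_1^2-cn_2^2$ has a tridiagonal matrix that commutes with reversal and has nonzero off-diagonal entries. Its nullity on $\mathcal H$ is therefore at most 1. So it cannot vanish on a subspace of dimension greater than $N/4+1/2$. But $\dim\mathcal Z\ge N/2-4P>N/4+1/2$. This proves the claim.

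The elements of $\mathcal H_0$ with $N-2$ simple nonreal zeros on the unit circle form a nonempty open set. Indeed, they correspond to real polynomials in $\cos\phi$ with $N/2-1$ simple zeros in $(-1,1)$. By analyticity, $d\Omega$ is nonzero somewhere in this set. By Stokes' theorem, the set contains a smooth loop $p_t$ with $\oint\Omega\ne0$.

Let the $\phi_j(t)\in(0,\pi)$ be the ordered frequencies of the zeros of $p_t$. In case (i), add the constant frequency $\pi$. Then $\ker F(t)$ is spanned by $e_1(p_t)$ and $e_2(p_t)$, and one entry of $\mathcal A$ equals $-\oint\Omega$. Integration by parts shows that $\mathcal A$ is symmetric. Reversing the loop changes its sign, so one orientation gives a positive eigenvalue. ∎

**Theorem 3.** *In case (i) with the partition of Lemma 4, and in case (ii), there is a constant $C_0$, depending only on the order and the partition, with the following property. If $0<\mu<2$, $0<\theta\le1$ and*

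$$\theta\kappa\mu^{3q-1}\ge C_0,$$

*then S-LMS diverges for some real, zero-mean, cyclo-stationary Gaussian input $\{x_k\}$ satisfying (1). LMS converges for the same input and step size.*

*Proof.* We first prove this with $q'$ in place of $q$. Let $\tau$ be a small constant, chosen before $C_0$. Implied constants do not depend on $\tau,\mu,\theta,\kappa$. Put $\nu=\tau\mu$ and $s=\nu^{q'}$.

By taking $C_0$ large we may assume $\mu\eta\le c_1\theta(\tau s)^3$, with $c_1$ as small as we wish. Choose $\omega$, the reciprocal of an integer, with $\mu\eta\le\tau s\omega\le2\mu\eta$. Put $\gamma=\omega/(\tau s)$. Then

$$\omega\le\gamma\le\tau s,\qquad\gamma\omega\le4c_1\mu\theta\eta,\qquad\eta\le1/2. \tag{10}$$

*The input.* Let $\bar x_k$ be a sum of Gaussian tones with correlation matrix $\bar R$. Independently, let $g_j,g_j',\zeta_k$ be independent standard Gaussians. Define

$$x_k=\sqrt\tau\,\bar x_k+\sqrt{\gamma/\mu}\sum_j(g_j\cos\vartheta_{j,k}+g_j'\sin\vartheta_{j,k})+\sqrt\eta\,\zeta_k,$$

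where $\vartheta_{j,k+1}-\vartheta_{j,k}=\phi_j(k\omega/\ell)$. Its covariance has period $\ell/\omega$, and

$$\mu R_k=A(k\omega/\ell)+\mu\eta I+O(\gamma\omega),\qquad A(t)=\nu\bar R+\gamma F(t).$$

The noise gives $R_k\ge\eta I$. Also $\|R_k\|\le\eta+O(\tau)\le1$ and $\|R_{k+1}-R_k\|=O(\gamma\omega/\mu)\le\theta\eta$. So (1) holds, and LMS converges because $\|I-\mu R_k\|<1$.

From now on $n$ counts cycles, and a subscript $n$ on a function of $t$ means evaluation at $n\omega$. With $G_n=G(A_n)$, recursion (3) becomes

$$v_{n+1}=(G_n+O(\tau s\omega))v_n.$$

*The asymmetry.* Write $\bar M=B(\nu\bar R)^{-1}=Q+S$, with $Q$ symmetric and $S$ skew. Then $Q=I/m+O(\nu)$. By (4), $\bar M$ and $\tilde B(\nu\bar R)^{-1}$ agree as bilinear forms on $\ker\bar R$. The skew part of $\tilde B(\nu\bar R)$ is $-s[\psi]_{\bar R}+O(\nu s)$. Hence

$$S=\frac{s}{m^2}[\psi]_{\bar R}+O(\tau s)\quad\text{as a form on }\ker\bar R.$$

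Let $U(t)$ be $\hat U(t)$ with its columns normalized in the $Q$-norm. In case (ii), $\Pi\bar M\Pi=\bar M^T$, so even and odd vectors are $Q$-orthogonal. In both cases, therefore, $U^TQU=I$ and $U'^TQU=0$. Since $U=\sqrt m\,\hat U+O(\nu)$, and likewise for the derivatives,

$$D(t):=U'^T\bar MU(U^T\bar MU)^{-1}=\frac sm\,\hat U'^T[\psi]_{\bar R}\hat U+O(\tau s). \tag{11}$$

*Slow and fast parts.* Let $M(t)=B(A(t))^{-1}$. Both $M-\bar M$ and $M'$ are $O(\gamma)$. Decompose

$$v_n=U_n(U_n^TM_nU_n)^{-1}y_n+z_n,\qquad y_n=U_n^TM_nv_n.$$

This splitting is uniformly well conditioned and changes by $O(\omega)$ per cycle. The columns of $U_n$ span $\ker A_n$, so $G_nU_n=U_n$ and $U_n^TM_nG_n=U_n^TM_n$. Put $\bar v=\max_{n\le1/\omega}|v_n|$. Using (10), we obtain

$$z_{n+1}=G_nz_n+O(\omega\bar v),$$

$$y_{n+1}=y_n+\omega D_ny_n+O(\omega|z_n|+\tau s\omega\bar v). \tag{12}$$

Since $U_n^TM_nz_n=0$, the vector $M_nz_n$ lies in the range of $A_n$. The nonzero eigenvalues of $A_n$ are at least a constant times $\gamma$, because $A_n\ge\gamma F_n$ and the two have the same kernel. Thus $z_n=(I-G_n)u$ with $|u|=O(|z_n|/\gamma)$.

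Lemma 2, applied to $mA_n$, shows that $|G_n^{\,j}z_n|\le|z_n|/2$ for a fixed $j$ of order $1/\gamma$. During $j$ cycles, $G_n$ changes by $O(\gamma\omega j)=O(\omega)$. Iterating over such windows and using $\omega/\gamma=\tau s$ gives, for some $c>0$,

$$|z_n|=O\big(e^{-c\gamma n}|v_0|+\tau s\bar v\big).$$

In particular $\omega\sum_{n<1/\omega}|z_n|=O(\tau s\bar v)$. By (11) and (12), $|y_n-y_0|=O(s\bar v)$. Hence $\bar v=O(|v_0|)+O(s\bar v)$, and so $\bar v=O(|v_0|)$. Summing (12) over one period now yields

$$y_{1/\omega}=\Big(I+\frac sm\mathcal A\Big)y_0+O(\tau s|v_0|),\qquad z_{1/\omega}=O(\tau s|v_0|).$$

*Divergence.* In the coordinates $(y,z)$, the period map is within $O(\tau s)$ of the symmetric matrix $\operatorname{diag}(I+s\mathcal A/m,\,0)$. Let $\alpha>0$ be an eigenvalue of $\mathcal A$. By the Bauer–Fike theorem and continuity of eigenvalues, the period map has an eigenvalue within $O(\tau s)$ of $1+s\alpha/m$. For small $\tau$ it lies outside the unit circle.

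Finally, suppose $q'<q$. For small $\theta$ and $\mu$ we could then choose $\kappa$ with both $\theta\kappa\mu^{3q'-1}\ge C_0$ and $\theta\kappa\mu^{3q-1}\le c_w$. This contradicts Theorem 2, so $q'=q$. ∎

Theorems 2 and 3 prove (2). The last step also shows that any lowest skew term $\psi$ satisfying (5) determines $q=\deg\psi-1$. By Lemma 1, $q$ is odd.

## 6. EXAMPLES

**The two-tap example of [2].** Here $\|R_1-R_2\|\approx2.5343$, and all eigenvalues lie in $[2.924,6.0127]$. The bound of [2] allows $\mu=0.0254$, and divergence is reported there at $\mu=0.33$. Theorem 1 with $\beta=0.99$ gives convergence for all $\mu\le0.249$.

**Cyclic and back-and-forth sweeps.** For $P\ge3$ the order $12\cdots P$ has $q=1$. For fixed small $\theta$ its limit is therefore of order $\kappa^{-1/2}$. This loss occurs for the interleaved and contiguous partitions at every even length $N\ge17P$ divisible by $P$. The order $12\cdots PP\cdots21$ costs the same per sample and is reversible, so its limit is of order 1.

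**Every odd $q$ occurs when $P\ge3$.** We use Thue–Morse words, as in Mal'cev's identities for nilpotent semigroups [11]. Let $u_0=1$, $u_0'=2$, $u_{j+1}=u_ju_j'$ and $u_{j+1}'=u_j'u_j$. By induction, the lowest term of $f_{u_j}-f_{u_j'}$ is a nonzero multiple of $\operatorname{ad}_{\xi_1+\xi_2}^{\,j}(\xi_1-\xi_2)$.

For odd $j$, form $w$ by concatenating $u_j$, a palindrome containing each of $3,\dots,P$ exactly $2^j$ times, and the reversal of $u_j'$. Replacing the initial $u_j$ by $u_j'$ would give a palindrome. The commutator above, which is skew, is therefore the lowest skew term of $f_w$ up to a nonzero factor. It survives the substitution used in case (ii), so it satisfies (5) and $q(w)=j$. Thus all the exponents $1/2,\ 1/8,\ 1/14,\dots$ occur in (2).

## 7. CONCLUSION

Under the independence assumption, every update order preserves the LMS range for mean convergence when the input is stationary. For slowly varying cyclo-stationary inputs, the periodic orders that use all sets equally often fall into two classes. Reversible orders, including even/odd updating, keep a step-size range independent of the eigenvalue spread. Every other order loses a power of the spread in the worst case, and (2) gives that power exactly.

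The best constants remain open, as do the corresponding limits for mean-square convergence and for delay lines without the independence assumption.
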